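# SPARSE CONVEXITY AND THE NUMBER OF STEPS OF THE PLUS AND LARS ALGORITHMS UNDER GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

The LARS and PLUS algorithms compute exact solution paths of the LASSO and of concave penalized least squares, one line segment per step. They are fast in practice, although a path can have exponentially many segments. We bound their number of steps in the Gaussian linear model.

Let a fixed standardized design satisfy the sparse Riesz condition at a sufficiently large multiple of the sparsity $d^o$. Let the maximum concavity of a quadratic spline penalty be below the lower sparse eigenvalue. We prove that the PLUS reaches a constant multiple of the universal penalty level in $O_P(\sqrt n\|\beta\|_1/\sigma)$ steps as $p\to\infty$. No irrepresentable or minimum signal condition is needed. From a random starting point, the same estimator is reached in $O_P(d^o\sqrt{\log p})$ steps times a logarithm of the signal-to-noise ratio, provided this ratio is at most $e^p$.

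The convexity threshold is sharp. For the MCP with $\gamma>1$ and the SCAD penalty, we give well-conditioned designs arbitrarily close to the threshold on which, with high probability, the PLUS finds the oracle estimator only after exponentially many steps.

For the LASSO with an arbitrary design perturbed by independent Gaussian entries, we bound the expected number of steps in the entire path without eigenvalue or sparsity conditions. The bound is $O(n\log^2p)$ for a standard Gaussian design with $p\ge n$ and $\|\beta\|_1\le\sigma\sqrt n$.

**1. Introduction.** Much of the appeal of penalized variable selection comes from algorithms that return the exact solution at all penalty levels at once. Consider the linear model

$$y=X\beta+\varepsilon,\qquad X=(x_1,\ldots,x_p)\in\mathbb R^{n\times p},\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1.1}$$

with $p\ge2$ and $\sigma>0$, and the penalized loss

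$$L(b;\lambda)=(2n)^{-1}\|y-Xb\|^2+\sum_{j=1}^p\rho(|b_j|;\lambda).\tag{1.2}$$

Write $A^o=\{j:\beta_j\ne0\}$, $d^o=|A^o|$ and $\lambda_{\rm univ}=\sigma\sqrt{(2/n)\log p}$.

For the LASSO [Tibshirani (1996)], the minimizer of (1.2) is piecewise linear in $\lambda$ and is computed by the homotopy or LARS algorithm [Osborne, Presnell and Turlach (2000), Efron et al. (2004)]. Zhang (2010) introduced the minimax concave penalty (MCP) and the PLUS algorithm, which follows a piecewise linear path of critical points of the nonconvex loss. He proved that the resulting MC+ estimator is selection consistent under the sparse Riesz condition and a lower bound on the nonzero coefficients.

A step of either algorithm costs $O(np)$ operations, so their speed depends on the number of steps. The evidence in Zhang (2010) on this number is numerical. With $d^o=30$ and MCP parameter $\gamma=2.7$, the PLUS needed on average 33 steps for $p=200$ and 41 steps for $p=2000$. The average for $p=200$ rose to 561 at $\gamma=1.01$. Zhang suggested that the complexity is governed by the convexity of (1.2) on sparse models.

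Existing theory does not account for these observations. Mairal and Yu (2012) constructed a LASSO path with $(3^p+1)/2$ segments. Linear bounds are known when no variable ever leaves the model, as under the positive cone condition of Efron et al. (2004) or the incoherence condition of Donoho and Tsaig (2008). The sparse Riesz condition does not imply such behavior. Li and Singer (2018) proved a polynomial bound of high degree for the LASSO when $p\le n$ and the design is randomly perturbed. For concave penalties, efficient methods are known which work at one penalty level or on a grid [Fan, Xue and Zou (2014), Wang, Liu and Zhang (2014), Zhao, Liu and Zhang (2018), Feng and Zhang (2019)]. These results do not bound the number of segments in the exact path.

The purpose of this paper is to provide such bounds. Under the sparse Riesz condition and sparse convexity, the noise in (1.1) is by itself enough to keep the path short. For coefficients of order $\lambda_{\rm univ}$, the number of steps down to a constant multiple of $\lambda_{\rm univ}$ is $O_P(d^o\sqrt{\log p})$. If sparse convexity fails by any margin, the same coefficients can require $\exp(c\sqrt{d^o})$ steps. For the LASSO with a standard Gaussian design, $p\ge n$ and $\|\beta\|_1\le\sigma\sqrt n$, we confirm up to logarithmic factors the rule of thumb that the whole path takes about $n$ steps.

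**2. An outline of the main results.** We first define the quantity to be counted and then state four theorems.

2.1. *Paths and turning points.* The penalties are concave quadratic splines, $\rho(t;\lambda)=\lambda^2\rho(t/\lambda)$, with

$$\dot\rho(t)=u_i-v_it\quad\text{on }[t_i,t_{i+1}),\qquad 0=t_1<\cdots<t_m<t_{m+1}=\infty.\tag{2.1}$$

Here $\dot\rho$ is continuous and nonnegative, $u_1=1$, $v_i\ge0$ and $v_m=0$. The *maximum concavity* is $\kappa=\max_iv_i$. It equals $0$ for the LASSO, $1/\gamma$ for the MCP $\dot\rho(t)=(1-t/\gamma)_+$, and $1/(\gamma-1)$ for the SCAD penalty of Fan and Li (2001). We call the penalty *unbiased* if $\dot\rho(t)=0$ for $t\ge\gamma\equiv t_m$.

Let $\Sigma=X'X/n$, $z=X'y/n$ and $g=z-\Sigma b$. The vector $b$ is a *critical point* at level $\lambda$ if

$$g_j=\operatorname{sgn}(b_j)\dot\rho(|b_j|;\lambda)\ \text{ for }b_j\ne0,\qquad |g_j|\le\lambda\ \text{ for }b_j=0.\tag{2.2}$$

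The PLUS follows the *main branch*, the continuous path of solutions $(\lambda,b)$ of (2.2) which starts from $b=0$ at $\lambda=\infty$. The level $\lambda$ need not be monotone along it. The estimator $\widehat\beta(\lambda)$ is the point at which the main branch first reaches level $\lambda$.

A *turning point* is a point of the path at which

$$b_j=\pm t_i\lambda\quad\text{and}\quad g_j=\pm\lambda\dot\rho(t_i)\tag{2.3}$$

for some $j$, some $i$ and a common sign. For $i=1$, this is where a variable enters or leaves the model. Each step of the PLUS computes the segment from one turning point to the next. We denote by $N(\lambda)$ the number of turning points passed before level $\lambda$ is first reached, so that $N(\lambda)$ steps give $\widehat\beta(\lambda)$. For the LASSO, the PLUS is the LARS algorithm with the LASSO modification.

2.2. *Upper bounds under sparse convexity.* The sparse Riesz condition (SRC) of Zhang and Huang (2008) requires that

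$$c_*\le c_{\min}(\Sigma_A)\le c_{\max}(\Sigma_A)\le c^*\qquad\text{for all }|A|\le d^*,\tag{2.4}$$

where $\Sigma_A$ is the principal submatrix indexed by $A$. If $c_*>\kappa$, then (1.2) is strictly convex on every model of size at most $d^*$. This is *sparse convexity*. Let $\widehat\beta^o$ be the least squares estimator in the model $A^o$.

THEOREM 1. *Fix a penalty (2.1) and $c^*\ge c_*>\kappa$. There are constants $K\ge1$ and $C$, depending only on these, with the following property. Suppose (1.1) and (2.4) hold with deterministic $X$, $\|x_j\|^2=n$ and $d^*\ge Kd^o>0$. Let $\lambda_0=K\lambda_{\rm univ}$.*

(i) *There is an event $\Omega$ with $P\{\Omega\}\ge1-1/p$ such that*

$$E\,N(\lambda_0)I_\Omega\le C\sqrt n\,\|\beta\|_1/\sigma.\tag{2.5}$$

(ii) *Suppose further that the penalty is unbiased and $\min_{j\in A^o}|\beta_j|>(\gamma K+c_*^{-1/2})\lambda_{\rm univ}$. Then $N(\lambda_{\rm univ})=N(\lambda_0)$ and $\widehat\beta(\lambda_{\rm univ})=\widehat\beta^o$ with probability at least $1-1/p-(\pi\log p)^{-1/2}$.*

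The right-hand side of (2.5) is a multiple of the sum of the absolute coefficients in units of $\sigma/\sqrt n$. It does not involve $p$. When the nonzero coefficients are of order $\lambda_{\rm univ}$, it is of order $d^o\sqrt{\log p}$.

For much stronger signals, a small change in the algorithm gives a better bound. Let $\varepsilon^*$ be a simulated independent copy of $\varepsilon$, and use at level $\lambda\ge\lambda_0$ the response

$$y(\lambda)=y+(\lambda/\lambda_0-1)\varepsilon^*.\tag{2.6}$$

Equation (2.2) is a relation between $z/\lambda$ and $b/\lambda$. The PLUS moves $z/\lambda$ along a straight line from the origin to $X'y/(n\lambda_0)$. Under (2.6), the line starts from $X'\varepsilon^*/(n\lambda_0)$ instead. The path is still piecewise linear, and a step has the same cost.

THEOREM 2. *The constants of Theorem 1 can be chosen so that the following also holds. Assume the conditions of Theorem 1(i) and $\|\beta\|\le e^p\lambda_{\rm univ}$. On an event $\Omega$ of probability at least $1-1/p$, the path for (2.6) ends at $\widehat\beta(\lambda_0)$, and its number $N^*$ of turning points satisfies*

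$$E\,N^*I_\Omega\le C\sqrt{\log p}\,\sum_{j=1}^p\log(1+\beta_j^2/\lambda_0^2).\tag{2.7}$$

2.3. *Lower bounds without sparse convexity.* Call a standardized design *paired with correlation $-r$* if its first $d^o$ columns form $d^o/2$ pairs, the two columns of a pair have inner product $-rn$, and each pair is orthogonal to all other columns. If $c_*\le1-r$ and $1+r\le c^*$, such a design satisfies (2.4) whenever its last $p-d^o$ columns do.

THEOREM 3. *Fix an unbiased penalty (2.1) with $0<\kappa<1$ such that $v_i=\kappa$ for exactly one $i$. Let $0<c_*<\kappa$ and $c^*>2-\kappa$. There are positive constants $r$, $c$ and $K_0$, with $c_*\le1-r$ and $1+r\le c^*$, such that the following holds for every paired design with correlation $-r$, $A^o=\{1,\ldots,d^o\}$ and $K'\ge K_0$.*

(i) *If $\beta_j=K'\lambda_{\rm univ}$ for all $j\in A^o$, then with probability at least $1-(\pi\log p)^{-1/2}-1/(c\sqrt{d^o})$,*

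$$N(\lambda_{\rm univ})\ge\exp(c\sqrt{d^o})\quad\text{and}\quad\widehat\beta(\lambda_{\rm univ})=\widehat\beta^o.$$

(ii) *If the $l$th pair has coefficients $K'(K'd^o\pm l)\lambda_{\rm univ}$, then with probability at least $1-(\pi\log p)^{-1/2}$,*

$$N(\lambda_{\rm univ})\ge3^{d^o/2}-1\quad\text{and}\quad\widehat\beta(\lambda_{\rm univ})=\widehat\beta^o.$$

REMARK 1. Theorem 3 covers the MCP with $\gamma>1$ and the SCAD penalty with $\gamma>2$. In its two parts, $\sqrt n\|\beta\|_1/\sigma$ is of order $d^o\sqrt{\log p}$ and $(d^o)^2\sqrt{\log p}$. Thus, for $c^*>2-\kappa$, a bound polynomial in $p$ and $\sqrt n\|\beta\|_1/\sigma$ holds uniformly over the SRC class when $c_*>\kappa$ and fails when $c_*<\kappa$.

REMARK 2. Among unbiased penalties with a given $\gamma$, the MCP has the smallest $\kappa$. Theorems 1 and 3 give this minimax property a computational meaning. The threshold is $c_*=1/\gamma$ for the MCP, compared with $c_*=1/(\gamma-1)$ for the SCAD penalty.

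2.4. *The entire LASSO path.* We now drop the SRC and the sparsity of $\beta$, and let the design be random:

$$X=\bar X+\nu G,\qquad y=\mu+X\beta+\varepsilon.\tag{2.8}$$

Here $\bar X$, $\mu$ and $\beta$ are arbitrary and deterministic, $\nu>0$, and $G$ has i.i.d. $N(0,1)$ entries independent of $\varepsilon$. Let $M=\max_j\|\bar x_j\|$ and

$$H=\Big(1+\frac M\nu\Big)(n\wedge p)\log\frac{ep}{n\wedge p}+(M+\nu\sqrt n)\frac{\|\beta\|_1}{\sigma}.\tag{2.9}$$

THEOREM 4. *There is a numerical constant $C$ such that the following holds for the LASSO in the model (2.8).*

(i) *For $0<\lambda_1<\lambda_2$, the expected number of turning points in $[\lambda_1,\lambda_2]$ is at most $CH\log(\lambda_2/\lambda_1)$.*

(ii) *For the entire path, $E\,N(0+)\le CH\log\{npH(2+\|\mu\|/\sigma)\}$.*

COROLLARY 1. *Suppose (1.1) holds with i.i.d. $N(0,1)$ entries of $X$, $p\ge n$ and $\|\beta\|_1\le\sigma\sqrt n$. Then the expected number of steps for the entire LASSO path is $O(n\log(ep/n)\log p)$.*

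Since $n$ variables have to enter the model, Corollary 1 is optimal up to logarithmic factors. The case $\beta=0$ of (2.8) is a smoothed analysis in the sense of Spielman and Teng (2004). There the bound is linear in $n\wedge p$ and in $1+M/\nu$, up to logarithmic factors.

2.5. *Organization of the paper.* Section 3 states the two results behind Theorems 1 and 2. Section 4 describes the geometry behind Theorem 3. Section 5 contains some discussion. The proofs are in the Appendix.

**3. Turning points in sparse convex regions.** We count the solutions of (2.3) one variable and one knot at a time, as level crossings of a random function. Bounding pivots by crossing probabilities is the basis of randomized analyses of the simplex method [Spielman and Teng (2004), Kelner and Spielman (2006)]. The random start (2.6) is close in spirit to the randomized shadow paths of Dadush and Hähnle (2016).

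3.1. *Full rank designs.* Let $\bar u=\max_iu_i$ and $\Delta=\min_i(t_{i+1}-t_i)$. We allow $z$ to depend on $\lambda$ in order to cover (2.6).

PROPOSITION 1. *Let $\Sigma$ be $q\times q$ with unit diagonal and $c_{\min}(\Sigma)\ge c_*>\kappa$. Let*

$$z(\lambda)=z_0+\lambda z_1+s(\lambda)\zeta,\qquad\zeta\sim N(0,\Sigma),$$

*where $z_0,z_1$ are deterministic and $s$ is affine with $|s'|\le1$ and $0<s(\lambda)\le\Delta\lambda$ on $[\lambda_1,\lambda_2]$. Then the expected number of turning points in $[\lambda_1,\lambda_2]$ is at most*

$$C_0\big(q+\sqrt q\,\|z_1\|\big)\int_{\lambda_1}^{\lambda_2}\frac{d\lambda}{s(\lambda)},\qquad C_0=\sqrt{2m}\Big(1+t_m+\frac{1+\bar u}{c_*-\kappa}\Big).$$

The proof uses a direction of the noise which translates one coefficient and leaves all others unchanged. This expresses the crossing rates of all $q$ variables through the velocity of a single path. Their sum is then of order $q$, although one rate can be of order $\sqrt q$.

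3.2. *Reduction to full rank.* Such a direction need not exist when $p>n$. We therefore localize the path. Define

$$w=b+g,\qquad d(\lambda)=\sum_{j=1}^p\min(1,\beta_j^2/\lambda^2)\le d^o.$$

Since $\dot\rho(t)\ge1-\kappa t$ and $\kappa<c_*\le1$, a critical point has $|w_j|\ge\lambda$ whenever $b_j\ne0$ or (2.3) holds.

PROPOSITION 2. *Let $\eta=c_*/(8c^*)$ and $K_1=\{14(c^*)^2/c_*\}^2$. Suppose $\|x_j\|^2=n$ and (2.4) holds with $c_*>\kappa$ and $d^*\ge2K_1d^o>0$. Let the response be $X\beta+e$ with $\|X'e\|_\infty/n\le\eta\lambda$. Then there is exactly one critical point $b(\lambda,e)$ with at most $K_1d^o$ nonzero components, and it satisfies*

$$\#\{j:|w_j|\ge\lambda/2\}\le K_1d(\lambda).$$

This is a variation of the false positive bounds of Zhang and Huang (2008) and Zhang (2010, Lemma 1). Together with Gaussian concentration, it confines each short stretch of the path to a *deterministic* model of size $O(d(\lambda))$. Proposition 1 applies to that model, and (2.5) follows from $\int_0^\infty d(\lambda)\,d\lambda=2\|\beta\|_1$.

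**4. Folds of the main branch.** Without convexity, the penalty level can reverse direction. We say that a design has a *single fold* $[a,a']$ if its critical points form one simple curve, along which $\lambda$ strictly decreases from $\infty$ to $a$, increases to $a'$, and then decreases to $0$.

PROPOSITION 3. *Let the penalty be as in Theorem 3 and let $r>1-\kappa$ be sufficiently close to $1-\kappa$. There are positive constants $\delta_0$, $\omega$ and $F_1>F_2$ with the following property. For two standardized variables with correlation $-r$, put $S=(z_1+z_2)/2$ and $D=|z_1-z_2|/2$. If $S>0$ and $D\le\delta_0S$, the pair has the single fold*

$$[(S+\omega D)/F_1,\ (S-\omega D)/F_2].\tag{4.1}$$

Orthogonal blocks interact only through the common value of $\lambda$. Their joint path is thus a solution of the mountain climbing problem [Goodman, Pach and Yap (1989)], with one climber per block. For single folds it can be counted exactly.

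PROPOSITION 4. *Suppose the design consists of $k$ mutually orthogonal blocks with single folds whose $2k$ endpoints are distinct. Then the number of maximal monotone runs of $\lambda$ along the main branch is*

$$\sum_{\mathcal C}2^{|\mathcal C|},$$

*where $\mathcal C$ ranges over the sets of blocks, including the empty set, whose folds are totally ordered by inclusion. In particular, $\ell$ nested folds force at least $3^\ell-1$ turning points.*

With equal coefficients, the noise alone creates about $\sqrt k$ nested folds. The reason is the same as for long increasing subsequences of a random permutation [Hammersley (1972)].

**5. Discussion.** We comment on the scope of the theorems.

5.1. *Constants and signal strength.* The constant $K$ in Theorem 1 is much larger than the explicit constants in the selection theory of Zhang (2010), and our $K$ and $C$ diverge as $c_*\downarrow\kappa$. We do not treat $c_*=\kappa$. We have not determined whether the linear dependence on $\|\beta\|_1$ in (2.5) is optimal for strong signals.

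5.2. *The meaning of the lower bound.* Theorem 3 concerns the main branch for particular designs. It does not assert that the estimator is hard to compute by other means. Indeed, the oracle estimator is easy to find in these examples, and the cost comes entirely from following the path.

5.3. *Random designs.* Theorem 4 is limited to the LASSO. Its proof relies on the fact that the velocity of the scaled residual is a projection of that residual. A corresponding bound for the whole MC+ path, including its dense part, remains open.

## APPENDIX

We prove Propositions 1 and 2, Theorems 1 and 2, Propositions 3 and 4, Theorem 3 and Theorem 4, in this order. Throughout, $\varphi$ and $\Phi$ are the $N(0,1)$ density and distribution function.

We begin with a stability inequality. Let $b$ and $\tilde b$ solve (2.2) for $(\lambda,z)$ and $(\tilde\lambda,\tilde z)$. Suppose both are supported in a set $T$ with $c_{\min}(\Sigma_T)\ge c_*>\kappa$. Then

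$$(c_*-\kappa)\|b-\tilde b\|\le\|(z-\tilde z)_T\|+\bar u\sqrt{|T|}\,|\lambda-\tilde\lambda|.\tag{A.1}$$

To see this, note that $\dot\rho(t;\lambda)$ is $\bar u$-Lipschitz in $\lambda$ and $\bar u\ge1$. Hence there is a vector $g^*$ with $\|g^*-\tilde g\|_\infty\le\bar u|\lambda-\tilde\lambda|$ such that $(\tilde b,g^*)$ satisfies the relations in (2.2) at level $\lambda$. With $h=b-\tilde b$, the definition of $\kappa$ gives $h'(g-g^*)\ge-\kappa\|h\|^2$. Now (A.1) follows from

$$h'\Sigma h=h'(z-\tilde z)-h'(g-g^*)-h'(g^*-\tilde g).$$

PROOF OF PROPOSITION 1. The loss is strongly convex, so there is a unique critical point $b(\lambda)$. It is continuous and piecewise linear. There are $2mq$ types $(j,i,\pm)$ of turning points in (2.3). Fix $(j,i,+)$; the negative sign is treated in the same way.

Extend the $i$th quadratic piece of the penalty on $b_j$ to the whole line, and let $\tilde b(\lambda)$ minimize

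$$\tfrac12b'\Sigma b-z(\lambda)'b+\sum_{l\ne j}\rho(|b_l|;\lambda)+\lambda u_ib_j-\tfrac12v_ib_j^2.\tag{A.2}$$

This function is also strongly convex, and $\tilde b$ is continuous with finitely many linear pieces. Comparison of the optimality conditions gives two facts:

(a) At a turning point of type $(j,i,+)$, we have $\tilde b(\lambda)=b(\lambda)$, so that $\tilde b_j(\lambda)=t_i\lambda$.

(b) If $t_i\lambda<\tilde b_j(\lambda)<t_{i+1}\lambda$, then $\tilde b=b$ in a neighborhood of $\lambda$.

Let $e_j$ be the $j$th unit vector and $a=(\Sigma-v_iI)e_j$. Completing the square in (A.2) shows that adding $xa$ to $z(\lambda)$ adds $xe_j$ to $\tilde b(\lambda)$, for every real $x$. Since $0\le v_i<c_{\min}(\Sigma)$,

$$a'\Sigma^{-1}a=e_j'\Sigma^{-1}(\Sigma-v_iI)^2e_j\le e_j'\Sigma e_j=1.$$

Thus $\Sigma-aa'$ is nonnegative definite, and we may write $\zeta=\zeta^0+Wa$ with $W\sim N(0,1)$ independent of $\zeta^0$. It follows that

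$$f(\lambda)\equiv\{\tilde b_j(\lambda)-t_i\lambda\}/s(\lambda)=f_0(\lambda)+W,$$

where $f_0$ is absolutely continuous and depends only on $\zeta^0$. By (a) and the area formula, the expected number of turning points of this type is at most

$$E\int\#\{\lambda:f_0(\lambda)=-x\}\varphi(x)\,dx=\int_{\lambda_1}^{\lambda_2}E|f_0'(\lambda)|\varphi(f_0(\lambda))\,d\lambda.\tag{A.3}$$

The inequality $(x-t)^2\le2x^2+2t^2$ gives

$$\int_0^1\varphi(x-t)\,dt\ge\sqrt{2\pi}\,\varphi^2(x)\int_0^1e^{-t^2}dt\ge\varphi^2(x).$$

Hence $\varphi^2(f_0(\lambda))\le P\{0<f(\lambda)<1\mid\zeta^0\}$. On the event $0<f(\lambda)<1$, fact (b) applies because $s(\lambda)\le\Delta\lambda$. There

$$|f_0'|=|b_j'-t_i-s'f|/s\le(|b_j'|+t_m+1)/s.$$

By the Cauchy–Schwarz inequality, the last integrand in (A.3) is at most

$$s^{-1}\big[E(|b_j'|+t_m+1)^2I\{t_i\lambda<b_j<t_{i+1}\lambda\}\big]^{1/2}$$

for almost every $\lambda$.

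For fixed $j$, the $2m$ indicators belong to disjoint events. Another application of the Cauchy–Schwarz inequality bounds the sum over all types by

$$s^{-1}\sqrt{2mq}\,\big\{(E\|b'\|^2)^{1/2}+(t_m+1)\sqrt q\big\}.$$

By (A.1), $(c_*-\kappa)(E\|b'\|^2)^{1/2}\le\|z_1\|+(1+\bar u)\sqrt q$. The conclusion follows. $\square$

PROOF OF PROPOSITION 2. Write $d=d(\lambda)$ and $B=\{j:|\beta_j|>\lambda\}$. Let $\beta_B$ and $\beta_{B^c}$ be the corresponding parts of $\beta$, padded with zeros. Then $|B|\le d$ and $\|\beta_{B^c}\|\le\lambda\sqrt d$. We first prove the following claim.

*Claim.* Suppose $B\subseteq T$, $|T|\le d^*$, $b$ is supported in $T$, (2.2) holds for $j\in T$, and $|w_j|\ge\lambda/2$ on $T\setminus B$. Then $|T|\le K_1d$.

Put $h=b-\beta_B$ and $\xi=X'e/n+\Sigma\beta_{B^c}$, so that $g=\xi-\Sigma h$. By (2.4),

$$\|\xi_T\|\le\eta\lambda\sqrt{|T|}+c^*\lambda\sqrt d.$$

We have $h_jg_j\ge0$ for $j\notin B$ and $|g_j|\le\lambda$ for $j\in B$. Hence $h'\Sigma h=h'\xi-h'g$ yields $c_*\|h\|\le\|\xi_T\|+\lambda\sqrt d$. On $T\setminus B$, $w=\xi+(I-\Sigma)h$, so that

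$$\frac\lambda2\sqrt{|T\setminus B|}\le\|\xi_T\|+c^*\|h\|\le\frac{c^*}{c_*}\big(2\|\xi_T\|+\lambda\sqrt d\big).$$

With $\eta=c_*/(8c^*)$ and $c_*\le1\le c^*$, this gives

$$\sqrt{|T|}\le\tfrac12\sqrt{|T|}+7\{(c^*)^2/c_*\}\sqrt d,$$

which is the claim.

Now let $b$ minimize the penalized loss subject to $|B\cup\operatorname{supp}(b)|\le d^*$. The minimum exists because the loss is coercive on each of finitely many models. The claim applies to $T=B\cup\operatorname{supp}(b)$ and gives $|T|\le K_1d\le d^*-1$. Thus $b$ is optimal along every coordinate direction, and so it is a critical point.

If $B\cup\{j:|w_j|\ge\lambda/2\}$ had more than $K_1d$ elements, a subset of size $\lfloor K_1d\rfloor+1$ containing $T$ would contradict the claim. Uniqueness follows from (A.1). $\square$

PROOF OF THEOREMS 1 AND 2. We treat both theorems together by setting $\varepsilon^*=0$ in (2.6) for Theorem 1. Let $e(\lambda)=\varepsilon+(\lambda/\lambda_0-1)\varepsilon^*$. We take $K\ge2K_1$ large, and in particular such that $\sigma/(\sqrt n\lambda_0)\le1\wedge\Delta$.

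*Step 1. Identification of the path.* The event

$$\Omega_0=\{\|X'\varepsilon\|_\infty\vee\|X'\varepsilon^*\|_\infty\le n\eta\lambda_0\}$$

has probability at least $1-4p^{1-\eta^2K^2}$. On $\Omega_0$, Proposition 2 defines $b(\lambda)=b(\lambda,e(\lambda))$ for all $\lambda\ge\lambda_0$. This function is continuous by (A.1) and vanishes for large $\lambda$.

Consider a critical point at a level at least $\lambda_0$ which is sufficiently close to $(\lambda,b(\lambda))$. It is supported in $\{j:|w_j(\lambda)|\ge\lambda/2\}$, so by uniqueness it lies on the graph of $b(\cdot)$. The graph is therefore open and closed among the critical points with level at least $\lambda_0$. Hence it is the path followed until level $\lambda_0$ is reached. Both algorithms end at $b(\lambda_0,\varepsilon)=\widehat\beta(\lambda_0)$.

*Step 2. Localization.* For two of the sparse critical points, with difference $h$, we have

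$$|w_j-\tilde w_j|\le(1+\sqrt{c^*})\|h\|+|z_j-\tilde z_j|.$$

By (A.1) and (2.4), there is thus a constant $K_2\ge1$, not depending on $K$, such that:

(a) $w_j(\lambda,e)$ is $(K_2/\sqrt n)$-Lipschitz in $e$ on the convex set $\{e:\|X'e\|_\infty\le n\eta\lambda\}$;

(b) on $\Omega_0$, $w_j(\lambda,e(\lambda))$ is $K_2\sqrt p$-Lipschitz in $\lambda\ge\lambda_0$.

Extend the function in (a) to $\mathbb R^n$ by composing it with the projection onto that convex set.

Let $\delta=1/(8K_2\sqrt p)$ and $\lambda_l=(1+\delta)^l\lambda_0$. By Proposition 2, there is no turning point at levels where $K_1d(\lambda)<1$. We need only consider the finitely many $l\ge0$ with $K_1d(\lambda_l)\ge1$. For these, let $m_{jl}=Ew_j(\lambda_l,e(\lambda_l))$ and

$$\Omega=\Omega_0\cap\{|w_j(\lambda_l,e(\lambda_l))-m_{jl}|\le\lambda_l/8\text{ for all }j,l\}.$$

If $e(\lambda_l)\sim N(0,\sigma_l^2I_n)$, Gaussian concentration shows that the inequality for a given $(j,l)$ fails with probability at most

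$$2\exp\{-n\lambda_l^2/(128K_2^2\sigma_l^2)\}.$$

Put $\alpha=K^2/(64K_2^2)$. In Theorem 1, $\sigma_l=\sigma$, and these probabilities sum to at most

$$2p\sum_{l\ge0}p^{-\alpha(1+2\delta l)}\le2p^{1-\alpha}\{1+1/(2\alpha\delta\log p)\}.$$

In Theorem 2, $\sigma_l\le\sigma\lambda_l/\lambda_0$, so each is at most $2p^{-\alpha}$. There are $O(p^{3/2})$ values of $l$, because $\lambda_l\le\sqrt{K_1}\|\beta\|\le\sqrt{K_1}e^p\lambda_0$. In both cases $P\{\Omega\}\ge1-1/p$ for large $K$.

Define the deterministic sets $U_l=\{j:|m_{jl}|\ge5\lambda_l/8\}$. Proposition 2, applied at any outcome in the nonempty event $\Omega$, gives $|U_l|\le K_1d(\lambda_l)$. On $\Omega$, (b) gives

$$|w_j(\lambda,e(\lambda))|\le7\lambda_l/8<\lambda\qquad\text{for }j\notin U_l,\ \lambda\in[\lambda_l,\lambda_{l+1}].$$

On this interval, the path and its turning points are therefore those of the design $X_{U_l}$.

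*Step 3. Summation.* For Theorem 1, apply Proposition 1 to $X_{U_l}$ with $z_1=0$ and $s=\sigma/\sqrt n$. Since $d(\lambda_l)\le2d(\lambda)$ on $[\lambda_l,\lambda_{l+1}]$,

$$E\,N(\lambda_0)I_\Omega\le2C_0K_1\frac{\sqrt n}\sigma\int_0^\infty d(\lambda)\,d\lambda=4C_0K_1\frac{\sqrt n\|\beta\|_1}\sigma.$$

For Theorem 2, consider two cases. If $\lambda_l\le2\lambda_0$, condition on $\varepsilon^*$. Then $s=\sigma/\sqrt n$ and $z_1=X_{U_l}'\varepsilon^*/(n\lambda_0)$, with $E\|z_1\|\le|U_l|^{1/2}$. If $\lambda_l>2\lambda_0$, condition on $\varepsilon$. Then $z_1=0$ and $s(\lambda)=(\lambda/\lambda_0-1)\sigma/\sqrt n$. In either case $s(\lambda)\ge\sigma\lambda/(4\sqrt n\lambda_0)$, so that

$$E\,N^*I_\Omega\le16C_0K_1\frac{\sqrt n\lambda_0}\sigma\int_{\lambda_0}^\infty d(\lambda)\frac{d\lambda}\lambda.$$

Since $\min(1,x)\le2x/(1+x)$, the integral is at most $\sum_j\log(1+\beta_j^2/\lambda_0^2)$. This proves (2.7).

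*Step 4. Theorem 1(ii).* Except with probability $2p\Phi(-\sqrt{2\log p})\le(\pi\log p)^{-1/2}$,

$$\max_{j\notin A^o}|x_j'(y-X\widehat\beta^o)|/n<\lambda_{\rm univ},\qquad\max_{j\in A^o}|\widehat\beta_j^o-\beta_j|\le c_*^{-1/2}\lambda_{\rm univ}.$$

Then $\min_{j\in A^o}|\widehat\beta^o_j|>\gamma\lambda_0$. Thus $\widehat\beta^o$ is a critical point, and not a turning point, at every $\lambda\in[\lambda_{\rm univ},\lambda_0]$. On $\Omega$ it equals $\widehat\beta(\lambda_0)$ by uniqueness. The strict inequalities and the invertibility of $\Sigma_{A^o}$ exclude other critical points nearby. Hence the main branch stays at $\widehat\beta^o$ down to $\lambda_{\rm univ}$. $\square$

PROOF OF PROPOSITION 3. Let $v_i=\kappa$, and for $t\ge0$ put

$$\Psi(t)=(1+r)t+\dot\rho(t),\qquad F(t)=(1-r)t+\dot\rho(t).$$

Let $T$ be the odd function with $T=0$ on $[-1,1]$ and $T(\Psi(t))=t$. Its slopes are $0$ and the numbers $1/(1+r-v_l)$, so that $0\le rT'<1$. On the positive axis, the largest slope occurs exactly on $J=(\Psi(t_i),\Psi(t_{i+1}))$.

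At $r=1-\kappa$, this largest slope is $1/(2r)$. For slightly larger $r$, the quantity $1-r\{T'(x_1)+T'(x_2)\}$ with $x_1,x_2>0$ is therefore positive unless both $x_1$ and $x_2$ lie in $J$. In that case it equals $-\omega$, where

$$\omega=(r+\kappa-1)/(1+r-\kappa)\in(0,1).$$

Let $\tau=1/\lambda$. Equation (2.2) is equivalent to $\tau b_j=T(\tau\{(1+r)b_j+g_j\})$, and here $(1+r)b_j+g_j=z_j+r(b_1+b_2)$. With $x=\tau\{S+r(b_1+b_2)\}$, the critical points correspond bijectively to the solutions with $\tau>0$ of

$$\tau S=x-r\{T(x+\tau D)+T(x-\tau D)\}.\tag{A.4}$$

The right-hand side is $D$-Lipschitz in $\tau$ and $1$-Lipschitz in $x$. For $D\le S/3$, (A.4) thus defines a unique function $\tau(x)$ on $\mathbb R$. It is odd, piecewise linear and $(S-D)^{-1}$-Lipschitz. Both $x\pm\tau(x)D$ are then strictly increasing and vanish at $x=0$.

By implicit differentiation, $\tau'(x)$ has the sign of $1-r\{T'(x+\tau D)+T'(x-\tau D)\}$. So $\tau$ increases on $(0,\infty)$, except on the interval where both $x\pm\tau D$ lie in $J$. This interval contains the midpoint of $J$ if $\delta_0$ is small. On it, $\tau S=x-2rT(x)=F(T(x))$ is positive and has slope $-\omega$. Hence $\tau(x)>0$ if and only if $x>0$, and $\tau(x)\to\infty$ as $x\to\infty$.

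At the left end of the interval, $x=\Psi(t_i)+\tau D$, so that $\tau(S+\omega D)=F(t_i)$. At the right end, $x=\Psi(t_{i+1})-\tau D$, so that $\tau(S-\omega D)=F(t_{i+1})$. This is (4.1) with $F_1=F(t_i)$ and $F_2=F(t_{i+1})$. $\square$

PROOF OF PROPOSITION 4. A critical point of the design is a choice of critical points of the blocks at a common level. At most one block is at an end of its fold, and all other blocks are locally functions of $\lambda$. The set of critical points is therefore locally an arc, and the main branch is unique.

Label the folds $[a_l,a_l']$ so that $a_1>\cdots>a_k$. Let $\Gamma_l$ be the main branch of the first $l$ blocks, with $\Gamma_0$ a single descending run. All local minima of $\lambda$ on $\Gamma_{l-1}$ exceed $a_l$, so $\Gamma_{l-1}$ reaches $a_l$ only in its last run. Consequently, $\Gamma_l$ has three parts:

1. It follows $\Gamma_{l-1}$ down to level $a_l$, with block $l$ on its first run.
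2. It follows $\Gamma_{l-1}$ backward until the level first rises to $a_l'$, with block $l$ on its second run.
3. It follows $\Gamma_{l-1}$ forward from there, with block $l$ on its third run.

Let $R_l(x)$ be the number of runs of $\Gamma_l$ after its last visit to a level $x$ which is not an endpoint of the first $l$ folds. Then $R_0=1$ and

$$R_l(x)=R_{l-1}(x)+2R_{l-1}(a_l')I\{x>a_l'\}.$$

By induction, $R_l(x)$ is the sum of $2^h$ over all $h\ge0$ and $l_1<\cdots<l_h\le l$ with $a'_{l_1}<\cdots<a'_{l_h}<x$. For $l=k$ and large $x$, these sequences are exactly the nested families of folds.

The subfamilies of $\ell$ nested folds contribute $3^\ell$ runs, and each reversal is a turning point. $\square$

PROOF OF THEOREM 3. Choose $r$ as in Proposition 3 with $c_*\le1-r$ and $1+r\le c^*$, and let $k=d^o/2$. The event

$$\Omega_1=\{\|X'\varepsilon\|_\infty/n<\lambda_{\rm univ}\}$$

has probability at least $1-(\pi\log p)^{-1/2}$. On $\Omega_1$, orthogonality keeps the variables outside $A^o$ at zero until level $\lambda_{\rm univ}$ is reached.

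For a pair with coefficients $\beta_1,\beta_2$, the variables $(z_1+z_2)/2$ and $(z_1-z_2)/2$ are independent and normal. Their means are $(1\mp r)(\beta_1\pm\beta_2)/2$ and their variances are $(1\mp r)\sigma^2/(2n)$. Different pairs are independent. On $\Omega_1$, all these variables are within $\lambda_{\rm univ}$ of their means.

Take $K_0$ large. In both parts of the theorem, on $\Omega_1$, every pair has $D_l\le\delta_0S_l$ and a fold above $\lambda_{\rm univ}$. The endpoints of the folds are almost surely distinct. All reversals counted in Proposition 4 then occur before level $\lambda_{\rm univ}$ is reached. At that level each pair has a unique critical point. Since $|\widehat\beta_j^o-\beta_j|\le\lambda_{\rm univ}/(1-r)$, we have $\widehat\beta_j^o>\gamma\lambda_{\rm univ}$ on $A^o$, and so $\widehat\beta(\lambda_{\rm univ})=\widehat\beta^o$.

By (4.1), the folds of pairs $l$ and $l'$ are nested if

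$$\omega|D_l-D_{l'}|>|S_l-S_{l'}|.\tag{A.5}$$

In part (ii), $|D_l-D_{l'}|\ge(K'-2)\lambda_{\rm univ}$ and $|S_l-S_{l'}|\le2\lambda_{\rm univ}$ for $l\ne l'$. For large $K_0$, all $k$ folds are nested, and part (ii) follows.

In part (i), the points $(\sqrt n/\sigma)(S_l-ES_l,D_l)$ are i.i.d. Their density depends only on $r$ and is bounded below on $[0,1]^2$. Let $h=\lceil\sqrt k\rceil$ and consider the boxes

$$[0,\omega/(2h))\times[(2a-1)/(2h),a/h],\qquad a=1,\ldots,h.$$

Points in different boxes satisfy (A.5). Each box has probability at least $c_1/k$ for a constant $c_1>0$. Hence the number $Z$ of occupied boxes has $EZ\ge(1-e^{-c_1})\sqrt k$. The occupancy indicators are negatively correlated, so $\operatorname{Var}(Z)\le EZ$ and $P\{Z<EZ/2\}\le4/EZ$. Since $N(\lambda_{\rm univ})\ge3^Z-1$ on $\Omega_1$, part (i) follows. $\square$

PROOF OF THEOREM 4. We use three known facts.

- If $X$ has a density, then almost surely the LASSO solution is unique for all $y$ and $\lambda>0$, its active columns are linearly independent, and its path is continuous with finitely many linear pieces [Tibshirani (2013)].
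- For such a design and $y\sim N(Ey,\sigma^2I_n)$, the active set $A$ satisfies $E\{(y-Ey)'X\widehat\beta\}=\sigma^2E|A|$ [Tibshirani and Taylor (2012)].
- For a Gaussian process $u$ with $C^1$ paths and positive variance, the expected number of solutions of $u(\tau)=\ell$ is $\int f_\tau(\ell)E\{|u'(\tau)|\mid u(\tau)=\ell\}\,d\tau$, where $f_\tau$ is the density of $u(\tau)$. This is Rice's formula [Azaïs and Wschebor (2009), Theorem 3.2].

*Step 1. Leaving out one variable.* Let $\tau=1/(n\lambda)$. Fix $j$, and let $\theta(\tau)$ be $\tau$ times the residual of the LASSO without $x_j$. On a segment with active set $A$ and sign vector $s_A$,

$$\theta=\tau P_A^\perp y+X_A(X_A'X_A)^{-1}s_A,\qquad\text{so that}\qquad\tau\dot\theta=P_A^\perp\theta.\tag{A.6}$$

Here $P_A$ is the projection onto the span of $X_A$, and a dot denotes $d/d\tau$. Almost surely $y\ne0$, and then $\theta\ne0$.

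Put $u(\tau)=x_j'\theta(\tau)$. If $\widehat\beta_j=0$, the two LASSO fits agree. Thus a turning point for variable $j$ requires $|u(\tau)|=1$, while $|u(\tau)|>1$ implies $\widehat\beta_j\ne0$.

Let $\mathcal F_j$ be generated by $y$ and the columns other than $x_j$. Given $\mathcal F_j$, the path $\theta$ is fixed and $x_j\sim N(m_j,\nu_j^2I_n)$, where

$$\frac1{\nu_j^2}=\frac1{\nu^2}+\frac{\beta_j^2}{\sigma^2},\qquad m_j=\bar x_j+\frac{\nu^2\beta_j(\nu\beta_jG_j+\varepsilon)}{\nu^2\beta_j^2+\sigma^2}$$

and $G_j$ is the $j$th column of $G$. It follows that

$$V_j\equiv1+\|m_j\|/\nu_j\le1+M/\nu+|\beta_j|(M+\nu\chi_j)/\sigma,\tag{A.7}$$

where $\chi_j^2$ has the $\chi^2_n$ distribution. In particular, $EV_j^2\le H^2$.

*Step 2. The crossing rate.* For $\ell=\pm1$, put $a=(\ell-m_j'\theta)/(\nu_j\|\theta\|)$. Given $\mathcal F_j$, the density of $u$ at $\ell$ is $\varphi(a)/(\nu_j\|\theta\|)$. For any $\mathcal F_j$-measurable vector $v$,

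$$E\{|x_j'v|\mid\mathcal F_j,u=\ell\}\le\{\|m_j\|+\nu_j(1+|a|)\}\|v\|.\tag{A.8}$$

Apply Rice's formula on each segment of $\theta$. By (A.6), the conditional rate of crossings of $\ell$ per unit of $\log\tau$ is at most $V_j(1+|a|)\varphi(a)$.

Let $q_j=P\{|u(\tau)|>1\mid\mathcal F_j\}$ and $\psi(q)=q\log(e/q)$. The function $\psi$ is increasing and concave on $[0,1]$ and is at most $1$. Since $q_j\ge\Phi(-|a|)$ and $\Phi(-|a|)\asymp\varphi(a)/(1+|a|)$, we have $(1+|a|)\varphi(a)\le C\psi(q_j)$. The expected rate $I(\tau)$ of all turning points per unit of $\log\tau$ therefore satisfies

$$I(\tau)\le C\sum_{j=1}^pE\,V_j\psi(q_j).\tag{A.9}$$

At most $n\wedge p$ variables are active, so $\sum_jEq_j\le n\wedge p$. By (A.7) and Jensen's inequality, $I(\tau)\le CH$. This proves part (i).

*Step 3. Large penalty levels.* Put $Q=npH(2+\|\mu\|/\sigma)$ and $x=\nu\sigma\tau$. We have

$$Eq_j\le P\{\tau\|X'y\|_\infty>1\}\le\tau(E\|X\|_F^2\,E\|y\|^2)^{1/2}\le Q^2x.$$

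Since $\psi^2(q)\le Cq$, (A.9) and the Cauchy–Schwarz inequality give $I(\tau)\le CQ^2x^{1/2}$.

*Step 4. Small penalty levels.* Let $x\ge1$. Choose a set $J$ of $n\wedge(p-1)$ indices other than $j$, and let $R=\sqrt n/s_{\min}(X_J)$, where $s_{\min}$ is the smallest singular value. Almost surely, $X_J$ has the same span as all columns other than $x_j$. Since $\|X_J'\theta\|_\infty\le1$, the projection of $\theta$ onto this span has norm at most $R$.

Moreover, $s_{\min}(X_J)$ is at least $n^{-1/2}$ times the smallest distance from a column of $X_J$ to the span of the others. Each such distance is below $t$ with probability at most $t/\nu$. Hence

$$P\{R>x^{1/3}/\nu\}\le n^2x^{-1/3}.\tag{A.10}$$

We show that a factor $\omega_j\in[0,1]$ with $E\omega_j\le Q^2x^{-1/3}$ can be inserted in the $j$th expectation in (A.9).

If $p>n$, then $\dot\theta=0$ when $|A|=n$, and we take $\omega_j=I\{|A|<n\}$. The second fact above and $\|\theta\|\le R$ give

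$$E(\omega_j\mid X)\le E(n-|A|\mid X)=\frac{E(\varepsilon'\theta\mid X)}{\sigma^2\tau}\le\frac{\sqrt nR}{\sigma\tau}.$$

The required bound follows from (A.10).

If $p\le n$, let $D$ be the distance from $y$ to the span of $X_J$. Then $\|\theta\|\ge\tau D$ and $P\{D<\sigma x^{-1/3}\}\le x^{-1/3}$. By (A.6), $\tau\dot u=u-x_j'P_A\theta$, with $\|P_A\theta\|\le R$. Using (A.8) with $v=P_A\theta$, the conditional crossing rate is also at most

$$V_j(1+|a|)\varphi(a)(R+1/\nu_j)/(\tau D).$$

We take $\omega_j=\min\{1,(R+1/\nu_j)/(\tau D)\}$. Since $1/\nu_j\le H/\nu$, (A.10) gives $E\omega_j\le(n^2+2+H)x^{-1/3}\le Q^2x^{-1/3}$.

In both cases, the Cauchy–Schwarz inequality yields $I(\tau)\le CQ^2x^{-1/6}$.

Finally, integrate $I$ with respect to $dx/x$. The ranges $x<Q^{-4}$ and $x>Q^{12}$ contribute $O(1)$. The range between them contributes $O(H\log Q)$ by Step 2. This proves part (ii). Corollary 1 is the case $\bar X=0$, $\mu=0$ and $\nu=1$. $\square$
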